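# When One SOR Sweep per Multiplier Update Suffices: A Null Space Criterion for Convex Saddle Point Problems and Multi-Block ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The NSOR method of Huang and Ma alternates one SOR sweep with one multiplier update. We extend it to convex saddle point problems with nonsmooth terms separable over $p$ blocks, where it contains the unmodified multi-block ADMM. The leading matrix $A=D-L-L^T$ is positive semidefinite with positive definite block diagonal $D$, and its range contains that of the coupling matrix. If $L$ is symmetric on the null space of $A$, an explicit range of dual steps gives convergence for all convex terms that admit a saddle point. For ADMM with constraint blocks of full column rank and at least $4p$ columns each, this condition is also necessary for such a step to exist. We also show that an orthogonality pattern among the constraint blocks guarantees convergence of ADMM with unit step exactly when it is consistently ordered in the sense of Young.

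**AMS subject classifications**: 65F10, 65K10, 90C25

**Key words**: Generalised saddle point problem, successive overrelaxation, multi-block ADMM, consistent ordering, numerical radius.

## 1. Introduction

We seek a solution $(x,y)\in R^m\times R^n$ of the inclusion

$$0\in\begin{pmatrix}A&B\\-B^T&C\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}+\begin{pmatrix}\partial f(x)\\ \partial g(y)\end{pmatrix},\qquad f(x)=\sum_{i=1}^pf_i(x_i).\tag{1.1}$$

Here $x$ has blocks $x_i\in R^{m_i}$, the matrices $A$ and $C$ are symmetric positive semidefinite, and $f_i$ and $g$ are closed proper convex functions. The solutions are the saddle points of

$$\mathscr L(x,y)=f(x)+\tfrac12x^TAx+x^TBy-\tfrac12y^TCy-g(y).$$

Linear $f$ and $g$ give the generalised saddle point systems of mixed finite element methods. Indicator functions give contact and obstacle problems. Augmented Lagrangians of linearly constrained separable convex programs also have this form, usually with singular $A$.

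SOR methods for the linear problem were studied in Refs. [2,6], with an exact solve involving $A$ at each step. Huang & Ma [11] replaced that solve by one sweep based on the splitting

$$A=D-L-L^T,\tag{1.2}$$

and called the result the NSOR method (see also the Uzawa-SOR method [18]). They proved convergence by an eigenvalue argument, for positive definite $A$ and special $C$. In this article, $D$ is the block diagonal part of $A$ and $-L$ is its strictly lower block triangular part.

Applied to an augmented Lagrangian, the same scheme with a Gauss-Seidel sweep is the multi-block alternating direction method of multipliers (ADMM). Chen *et al.* [4] showed that three-block ADMM can diverge, but converges if two of the constraint blocks are orthogonal. Other convergence results assume one of the following:

- strong convexity, with a restricted penalty or added proximal terms [7,13,14];
- an error bound, with a dual step that depends on the objective [10];
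- consensus constraints along the edges of a graph [15];
- only two blocks, possibly coupled by a quadratic term [5].

Alternatively, the iteration can be modified [3,9,16]. In particular, Xu [16] mixes Jacobi and Gauss-Seidel updates to enforce a symmetry related to the one below.

We ask for which matrices one unmodified sweep suffices, whatever the convex terms may be. To our knowledge, no characterisation has been given. The answer involves the condition

$$u^TLv=v^TLu\qquad\text{for all }u,v\in\mathscr N\{A\}.\tag{1.3}$$

Assuming that $D$ is positive definite and $\mathscr R\{B\}\subset\mathscr R\{A\}$, we prove the following.

1. Under (1.3), the method converges on every solvable problem (1.1) for an explicit range of dual steps. After normalising the dual preconditioner, this range depends only on the relaxation factor and one number $r(A)$ (Theorem 3.1).
2. Suppose $C=0$, the block rows of $B$ have full row rank, and all $m_i\ge4p$. If (1.3) fails, then no choice of the two parameters works for all $f$ (Theorem 3.2).
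3. For $m_i\ge4p$, the bound involving $r(A)$ cannot be relaxed by a factor greater than $4(p+1)$ if it is to hold for every admissible $B$ (Theorem 3.3).
4. The orthogonality patterns that guarantee convergence of ADMM, for blocks of full column rank, are exactly the consistently ordered ones (Theorem 4.1).

We write $\mathscr N\{S\}$ and $\mathscr R\{S\}$ for the null space and range of a matrix $S$, and $\preceq$ for the semidefinite order. For $S\succeq0$ we put $\|x\|_S^2=x^TSx$. The conjugate transpose of $x$ is $x^*$, and $\mathrm i=\sqrt{-1}$.

Section 2 describes the method and collects four lemmas. Section 3 contains the convergence and divergence theorems, Section 4 applies them to ADMM, and Section 5 concludes.

## 2. The Nonlinear NSOR Method

Throughout, $D$ is positive definite, $0<\omega<2$ and $\tau>0$. The preconditioner $Q$ is symmetric positive definite and satisfies

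$$\begin{pmatrix}A&B\\B^T&Q-C\end{pmatrix}\succeq0.\tag{2.1}$$

When $\mathscr R\{B\}\subset\mathscr R\{A\}$, this can be achieved by scaling $Q$. For any $z$, (2.1) and $C\succeq0$ give $2z^T(B^Tx-Cy)\le\|x\|_A^2+\|y\|_C^2+\|z\|_Q^2$. Taking $z=Q^{-1}(B^Tx-Cy)$, we obtain

$$\|B^Tx-Cy\|_{Q^{-1}}^2\le\|x\|_A^2+\|y\|_C^2,\qquad\text{and hence}\quad G:=BQ^{-1}B^T\preceq A.\tag{2.2}$$

Let

$$s=\frac{2-\omega}{2\omega},\qquad K=\frac{L^T-L}2,\qquad M=\frac1\omega D-L=sD+K+\frac12A.$$

**The nonlinear NSOR method.** Starting from $(x^0,y^0)$, for $k=0,1,\dots$ solve

$$\begin{cases}0\in\partial f(x^{k+1})+M(x^{k+1}-x^k)+Ax^k+By^k,\\ 0\in\partial g(y^{k+1})+\tau^{-1}Q(y^{k+1}-y^k)-B^Tx^{k+1}+Cy^k.\end{cases}\tag{2.3}$$

As $M$ is block lower triangular, the first line is a single sweep. For $i=1,\dots,p$, it minimises

$$\mathscr L(x_1^{k+1},\dots,x_{i-1}^{k+1},x_i,x_{i+1}^k,\dots,x_p^k,y^k)+\frac{1-\omega}{2\omega}\|x_i-x_i^k\|_{D_i}^2$$

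over $x_i$. All subproblems are strongly convex, so the iterates are well defined. For scalar blocks and linear $f$ and $g$, this is the method of Ref. [11].

For a nonzero complex vector $x$, we use the quotients of Ref. [11],

$$\alpha=\alpha_r+\mathrm i\alpha_{\mathrm i}=\frac{x^*Lx}{x^*Dx},\qquad\beta=\frac{x^*Ax}{x^*Dx}=1-2\alpha_r,$$

and define

$$r=r(A)=\sup_{x:\,\beta>0}\frac{\beta^2+4\alpha_{\mathrm i}^2}{2\beta}\in(0,\infty].\tag{2.4}$$

This definition is suggested by Ref. [11, Theorem 3.2], where $\beta^2+4\alpha_{\mathrm i}^2$ is evaluated at eigenvectors of the iteration matrix. Let $\beta_{\max}$ and $\beta_+$ be the largest and the smallest positive eigenvalues of $D^{-1}A$, and let $\ell=\|D^{-1/2}KD^{-1/2}\|_2$. Note that $\beta_{\max}\le p$.

**Lemma 2.1.** *The number $r$ is finite if and only if (1.3) holds, and then $r\le\beta_{\max}/2+8\ell^2/\beta_+$. Moreover, $r\le1$ if and only if $|x^*Lx|\le\frac12x^*Dx$ for all complex $x$.*

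*Proof.* Vectors with $\beta>0$ are dense, so finite $r$ implies $\beta^2+4\alpha_{\mathrm i}^2\le2r\beta$ for all $x\neq0$. For $x=u+\mathrm iv$ with $u,v\in\mathscr N\{A\}$, this gives $0=x^*Kx=2\mathrm i\,u^TKv$, which is (1.3).

Conversely, assume (1.3) and let $x^*Dx=1$. Write $x=x'+x''$, where $Ax'=0$ and $x''$ is $D$-orthogonal to $\mathscr N\{A\}$. Then $x^*Kx=x^*Kx''+(x'')^*Kx'$ and $(x'')^*Dx''\le\beta/\beta_+$. Hence $\alpha_{\mathrm i}^2=|x^*Kx|^2\le4\ell^2\beta/\beta_+$, and the bound follows.

The last assertion follows from $\beta^2+4\alpha_{\mathrm i}^2-2\beta=4|\alpha|^2-1$. □

**Lemma 2.2.** *If $r<\infty$, there is a real symmetric matrix $P$ such that, for all $u,v\in R^m$,*

$$W(u,v):=v^T(D-2L)u+\frac r2\|u-v\|_D^2-u^TPu+v^TPv\ge0.\tag{2.5}$$

*Proof.* Let $T=I-r^{-1}D^{-1/2}(D-2L)D^{-1/2}$. Its numerical range consists of the points $1-(\beta-2\mathrm i\alpha_{\mathrm i})/r$, which lie in the closed unit disc by (2.4). Ando's theorem [1] states that the numerical radius of $T$ is at most one if and only if

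$$\begin{pmatrix}I+Z&T\\T^*&I-Z\end{pmatrix}\succeq0$$

for some Hermitian $Z$. As $T$ is real, we may replace $Z$ by its real part. Evaluating this form at $(D^{1/2}v,-D^{1/2}u)$ and multiplying by $r/2$ gives (2.5), with $P=\frac r2D^{1/2}ZD^{1/2}$. □

The next two lemmas will produce divergent problems.

**Lemma 2.3.** *Let $m_i\ge4p$ for all $i$, let $u,v\in R^m$, and let $S\succeq0$ have positive definite diagonal blocks. There are block diagonal matrices $U$ and $F$, with blocks of size $m_i\times2$, such that*

$$u,v\in\mathscr R\{U\},\qquad U^TDU=I,\qquad U^TSF=0,\qquad F^TSF=I.$$

*In particular, $U_\delta=U+\delta F$ satisfies $U_\delta^TSU_\delta=U^TSU+\delta^2I$.*

*Proof.* Let the columns of $U_i$ be a $D_i$-orthonormal basis of a plane containing $u_i$ and $v_i$. Choose $F_1,\dots,F_p$ in turn. The columns of $F_i$, extended by zero, must be $S$-orthogonal to the $2p$ columns of $U$ and to the columns of $F$ already chosen. These are at most $4p-2$ homogeneous equations, so their solution space contains a plane. Take an $S_{ii}$-orthonormal basis of it. □

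**Lemma 2.4.** *Let $A_0\succeq G_0\succeq0$, and consider real matrices*

$$M_\delta=M_0+O(\delta),\qquad A_\delta=A_0+\delta A'+O(\delta^2),\qquad G_\delta=G_0+\delta^2I.$$

*Let the columns of $Y$ be an orthonormal basis of $\mathscr N\{A_0\}$. Suppose that $Y^TA'Y=0$ and that $Y^TM_0Y$ has a nonreal eigenvalue $\nu$. Then for every $\tau>0$ and all sufficiently small $\delta>0$, the matrix*

$$\mathscr P_\delta(\lambda)=(\lambda-1)^2M_\delta+(\lambda-1)A_\delta+\tau\lambda G_\delta\tag{2.6}$$

*is singular for some $\lambda$ with $|\lambda|>1$.*

*Proof.* With $\lambda=1+\delta\zeta$, we have

$$\mathscr P_\delta(\lambda)=\tau\lambda G_0+\delta\zeta A_0+\delta^2(\zeta^2M_0+\zeta A'+\tau I)+O(\delta^3),$$

locally uniformly in $\zeta$. Complete $Y$ to an orthogonal matrix $(Y_0,Y_1,Y)$ such that $(Y_1,Y)$ spans $\mathscr N\{G_0\}$. Put $X=(Y_0,\delta^{-1/2}Y_1,\delta^{-1}Y)$. As $\delta\to0$,

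$$X^T\mathscr P_\delta(1+\delta\zeta)X\to\mathrm{diag}\big(\tau Y_0^TG_0Y_0,\ \zeta Y_1^TA_0Y_1,\ \zeta^2Y^TM_0Y+\tau I\big).$$

The matrices $Y_0^TG_0Y_0$ and $Y_1^TA_0Y_1$ are positive definite or empty. The determinant of the limit is therefore a nonzero polynomial in $\zeta$, and it vanishes when $\zeta^2=-\tau/\nu$. As $\nu$ is nonreal, one of these two roots has positive real part. By Hurwitz's theorem, $\det\mathscr P_\delta(1+\delta\zeta)$ has a zero with $\mathrm{Re}\,\zeta>0$ for small $\delta$, and there $|\lambda|>1$. □

## 3. Convergence Analysis

We begin with sufficiency, which needs no restriction on the block sizes.

**Theorem 3.1.** *Let $D$ be positive definite, let (2.1) hold, and suppose that (1.1) has a solution. Assume that either*

*(a) $0<\omega<2$, $0<\tau\le1$ and $\tau\,r(A)<(2-\omega)/\omega$; or*

*(b) $\omega=\tau=1$ and $r(A)\le1$.*

*Then the iterates (2.3) converge from any starting point to a solution $(x^\star,y^\star)$. The averages $(\hat x^N,\hat y^N)=N^{-1}\sum_{k=1}^N(x^k,y^k)$ satisfy*

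$$\mathscr L(\hat x^N,y^\star)-\mathscr L(x^\star,\hat y^N)=O(1/N).$$

*Proof.* Translate an arbitrary solution to the origin. Subtract from $f$ and $g$ the affine minorants given by the subgradients in (1.1) at that solution. The errors then satisfy (2.3) with $f,g\ge0$ and $f(0)=g(0)=0$. Put

$$\mu=\frac1\tau,\qquad\Gamma=\frac{\mu-1}2\ge0,\qquad\varepsilon=s-\frac{\tau r}2\ge0.$$

With $P$ from Lemma 2.2, define

$$\Phi(x,y)=s\|x\|_D^2+\Gamma\|x\|_A^2+x^TPx+2\Gamma x^TBy+\mu\|y\|_Q^2-\Gamma\|y\|_C^2,$$

$$V_k=\Phi(x^k,y^k)+2\Gamma\big(f(x^k)+g(y^k)\big),\qquad k\ge1.$$

*Step 1: positivity.* The inequality $W(\Gamma x,(1+\Gamma)x)\ge0$ reads

$$x^TPx\ge-\tau\Gamma(1+\Gamma)\|x\|_A^2-\frac{\tau r}2\|x\|_D^2.$$

Since $\Gamma-\tau\Gamma(1+\Gamma)=\tau\Gamma^2$ and $\Gamma\le\mu$, (2.1) gives

$$\Phi(x,y)\ge\varepsilon\|x\|_D^2+\tau\Big(\|\Gamma x\|_A^2+2(\Gamma x)^TB(\mu y)+\|\mu y\|_{Q-C}^2\Big)\ge\varepsilon\|x\|_D^2.$$

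Also $\Phi(0,y)\ge\|y\|_Q^2$, because $C\preceq Q$. Thus $V_k\ge0$, and $\Phi$ is positive definite if $\varepsilon>0$.

*Step 2: descent.* Write $u=x^{k+1}$, $v=x^k$, $d=d^k=u-v$ and $e=e^k=y^{k+1}-y^k$. Let $\Delta$ denote the increment of a function of $(x,y)$ from step $k$ to step $k+1$. By (2.3), there are $\xi=\xi^{k+1}\in\partial f(u)$ and $\eta=\eta^{k+1}\in\partial g(y^{k+1})$ with

$$\xi+(sD+K)d+\tfrac12A(u+v)+By^k=0,\qquad B^Tu-Cy^k=\eta+\mu Qe.\tag{3.1}$$

We multiply the first equation by $t=2(u+\Gamma d)=u+v+\mu d$. Convexity gives

$$t^T\xi\ge2f(u)+2\Gamma\Delta f.$$

Using $A+2K=D-2L$, we have

$$t^T\big[(sD+K)d+\tfrac12A(u+v)\big]=\Delta\big[s\|x\|_D^2+\Gamma\|x\|_A^2\big]+\|u\|_A^2+v^T(D-2L)u+\mu s\|d\|_D^2.$$

By (2.5), the last two terms add up to $W(u,v)+\Delta[x^TPx]+\mu\varepsilon\|d\|_D^2$. The coupling term is

$$t^TBy^k=2\Gamma\Delta[x^TBy]+2(y^k-\Gamma e)^TB^Tu.$$

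Here we insert $B^Tu=(\eta+\mu Qe)+Cy^k$ and use the identities

$$2(y^k-\Gamma e)^T(\eta+\mu Qe)=2(y^{k+1}+\Gamma e)^T\eta+\mu\Delta\|y\|_Q^2+\|\eta\|_{Q^{-1}}^2-\|B^Tu-Cy^k\|_{Q^{-1}}^2,$$

$$2(y^k-\Gamma e)^TCy^k=2\|y^k\|_C^2-\Gamma\Delta\|y\|_C^2+\Gamma\|e\|_C^2.$$

Convexity also gives $(y^{k+1}+\Gamma e)^T\eta\ge g(y^{k+1})+\Gamma\Delta g$. Adding these relations, we obtain

$$\begin{aligned}V_k-V_{k+1}\ge{}&2f(x^{k+1})+2g(y^{k+1})+W(x^{k+1},x^k)+\mu\varepsilon\|d^k\|_D^2\\&+\|\eta^{k+1}\|_{Q^{-1}}^2+\|y^k\|_C^2+\chi_k,\end{aligned}\tag{3.2}$$

where

$$\chi_k=\|x^{k+1}\|_A^2+\|y^k\|_C^2-\|B^Tx^{k+1}-Cy^k\|_{Q^{-1}}^2\ge0$$

by (2.2). Every term on the right of (3.2) is nonnegative, and hence summable.

*Step 3: the iterates are bounded and $d^k\to0$.* In case (a) we have $\varepsilon>0$, so both claims follow from Steps 1 and 2.

It remains to treat $\omega=\tau=r=1$. With $D_\pm=D/2\pm P$,

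$$V_k=\|x^k\|_{D_+}^2+\|y^k\|_Q^2,\qquad W(u,v)=v^TD_+v+u^TD_-u-2v^TLu.$$

Since $W\ge0$, we have $D_\pm\succeq0$ and $\mathscr N\{D_+\}\subset\mathscr N\{L^T\}$. The first equation in (3.1) becomes

$$-\xi^{k+1}=(D-L)x^{k+1}-L^Tx^k+By^k.\tag{3.3}$$

Multiply this by $u=x^{k+1}$. As $u^T\xi\ge0$ and $u^T(D-L)u\ge\frac12\|u\|_D^2$, there is a constant $c$ such that

$$\|x^{k+1}\|^2+\|y^k\|^2\le cV_k.\tag{3.4}$$

So the iterates are bounded.

Next, $W(x^{k+1},x^k)\to0$ forces the gradient of this semidefinite form to tend to zero. Thus $D_+x^k-Lx^{k+1}\to0$ and $D_-x^k-L^Tx^{k-1}\to0$, and their sum gives

$$Ax^k=Ld^k-L^Td^{k-1}+o(1).$$

From $\chi_k\to0$, $Cy^k\to0$ and $G\preceq A$, we get $(A-G)x^k\to0$. As $\eta^k\to0$, the second equation in (3.1) then gives $Be^{k-1}=Ax^k+o(1)$. Subtracting consecutive equations (3.3), we find

$$-(\xi^{k+1}-\xi^k)=Dd^k-2L^Td^{k-1}+o(1).$$

Multiply the $i$th block by $d_i^k$ and use the monotonicity of $\partial f_i$. Since $L^T$ is strictly upper block triangular,

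$$\|d_i^k\|\le c'\sum_{j>i}\|d_j^{k-1}\|+o(1)$$

for a constant $c'$. Induction on $i=p,p-1,\dots,1$ shows that $d^k\to0$.

*Step 4: convergence.* Since $d^k$, $\eta^k$ and $Cy^k$ tend to zero, (3.1) gives $e^{k+1}-e^k\to0$. For each fixed $j$ we therefore have $je^k=y^{k+j}-y^k+o(1)$. As $y^k$ is bounded and $j$ is arbitrary, $e^k\to0$.

The graphs of $\partial f$ and $\partial g$ are closed, so every cluster point of the iterates solves (1.1). Repeat the argument with such a point as the origin. By (3.2), $f(x^k)+g(y^k)\to0$. The nonincreasing sequence $V_k$ thus has a subsequence tending to zero, so $V_k\to0$. Convergence follows from Step 1 or from (3.4).

*Step 5: the averages.* After the translation, the gap at $(x,y)$ is $f(x)+g(y)+\frac12\|y\|_C^2+\frac12\|x\|_A^2$. At the averages, the first three terms are $O(1/N)$ by (3.2) and convexity. Likewise $W(\hat x^N+h,\hat x^N)=O(1/N)$, where $h=(x^{N+1}-x^1)/N$. Hence

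$$\|\hat x^N\|_A^2=W(\hat x^N,\hat x^N)\le2W(\hat x^N+h,\hat x^N)+2W(h,0)=O(1/N).\qquad\square$$

**Remark 3.1.** Testing a subgradient against $x^{k+1}+\Gamma(x^{k+1}-x^k)$ is a multiplier technique from control theory, used in optimisation in Ref. [12]. For $p=1$ we have $r=1/2$, and the last inequality in (a) becomes $1/\omega>(2+\tau)/4$. This is the threshold of He, Ma & Yuan [8] for the indefinite proximal augmented Lagrangian method.

We now turn to divergence. Let $C=0$ and $g=0$, and let $U_\delta$ be a block diagonal matrix of full column rank. Take $f$ to be the indicator function of $\mathscr R\{U_\delta\}$. It is separable, and the origin solves (1.1). Put

$$M_\delta=U_\delta^TMU_\delta,\qquad A_\delta=U_\delta^TAU_\delta,\qquad G_\delta=U_\delta^TGU_\delta.\tag{3.5}$$

If $\mathscr P_\delta(\lambda)w=0$ with $w\ne0$ and $\lambda\ne1$, substitution shows that the real and imaginary parts of

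$$x^k=\lambda^kU_\delta w,\qquad y^k=\frac{\tau\lambda}{\lambda-1}Q^{-1}B^Tx^k\tag{3.6}$$

satisfy (2.3). At least one of them fails to converge if $|\lambda|=1$, and at least one is unbounded if $|\lambda|>1$.

**Theorem 3.2.** *Fix $A$, $B$ and $Q$ satisfying (2.1) with $C=0$. Suppose that each block row $B_i\in R^{m_i\times n}$ of $B$ has full row rank and that $m_i\ge4p$ for all $i$. The following are equivalent:*

*(a) $u^TLv=v^TLu$ for all $u,v\in\mathscr N\{A\}$;*

*(b) for every $\omega\in(0,2)$ there is $\tau_0>0$ such that, for $0<\tau<\tau_0$, the method (2.3) converges from every starting point and for all $f$ and $g$ for which (1.1) is solvable;*

*(c) for some $\omega\in(0,2)$ and $\tau>0$, the iterates are bounded whenever $g=0$ and the $f_i$ are indicator functions of subspaces.*

*Proof.* Lemma 2.1 and Theorem 3.1 show that (a) implies (b), and (b) clearly implies (c).

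Suppose that (a) fails, so $u^TKv\ne0$ for some $u,v\in\mathscr N\{A\}$. Fix any $\omega$ and $\tau$. The diagonal blocks $B_iQ^{-1}B_i^T$ of $G$ are positive definite, so we may apply Lemma 2.3 with $S=G$. The matrices (3.5) then have the form required in Lemma 2.4, with

$$A_0=U^TAU,\quad G_0=U^TGU,\quad M_0=U^TMU,\quad A'=U^TAF+F^TAU.$$

From $A_0Y=0$ and $A\succeq0$ we get $AUY=0$. Hence $Y^TA'Y=0$ and

$$Y^TM_0Y=sI+(UY)^TK(UY).$$

The last term is real and skew-symmetric, and it is nonzero because $u,v\in\mathscr R\{UY\}$. So $Y^TM_0Y$ has a nonreal eigenvalue. Lemma 2.4 and (3.6) give an unbounded sequence of iterates, so (c) fails. □

**Remark 3.2.** The divergence also occurs for convex quadratic $f_i$. Replace the indicator function by $\frac\kappa2\|\Pi x\|^2$, where $\Pi$ is the orthogonal projector onto $\mathscr R\{U_\delta\}^\perp$. As $\kappa\to\infty$, we have $(M+\kappa\Pi)^{-1}\to U_\delta M_\delta^{-1}U_\delta^T$. The iteration matrices therefore converge, and the unstable eigenvalue persists for large $\kappa$.

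The number $r(A)$ also limits the size of a safe step for each individual matrix $A$.

**Theorem 3.3.** *Let $A\succeq0$ have positive definite diagonal blocks of orders $m_i\ge4p$. Let $0<\omega<2$, and suppose that*

$$\tau\,r(A)>4(1+\beta_{\max})\frac{2-\omega}\omega.$$

*Then there is a solvable problem (1.1) with this $A$, satisfying (2.1) with $C=0$ and $Q=I$, on which (2.3) fails to converge.*

*Proof.* By (2.4), there is a complex $x$ with $x^*Dx=1$, $\beta>0$ and

$$\tau\ge\frac{16s(1+\beta)\beta}{\beta^2+4\alpha_{\mathrm i}^2}\ge\frac{4s(1+\beta)\beta}{\beta^2+\alpha_{\mathrm i}^2}.\tag{3.7}$$

Conjugating $x$ if necessary, we may assume $\alpha_{\mathrm i}\le0$. Apply Lemma 2.3 to the real and imaginary parts of $x$, with $S=A$ and $\delta=\sqrt\beta$. Then $A_\delta=U^TAU+\beta I$. Comparing diagonal and triangular parts gives

$$U_\delta^TDU_\delta=(1+\beta)I,\qquad U_\delta^TKU_\delta=U^TKU.$$

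Consider the Hermitian matrix $J(\phi)=\cos\phi\,A_\delta+2\mathrm i\sin\phi\,U^TKU$, which is positive definite at $\phi=0$. Writing $x=Uw_0$, we have

$$w_0^*J(\phi)w_0=2\beta\cos\phi-2|\alpha_{\mathrm i}|\sin\phi.$$

So $J(\phi)$ is singular for some $\phi\in(0,\pi/2]$ with $\sin^2\phi\le\beta^2/(\beta^2+\alpha_{\mathrm i}^2)$. By (3.7), the number $\gamma=4s(1+\beta)\sin^2\phi/\tau$ is at most $\beta$.

Set $X=\sqrt\gamma\,U_\delta A_\delta^{-1}$ and $B=AX$. Then $X^TAX=\gamma A_\delta^{-1}\preceq I$, which gives (2.1), and $G_\delta=\gamma I$. For $\lambda=\exp(2\mathrm i\phi)\neq1$,

$$\lambda^{-1}\mathscr P_\delta(\lambda)=2\mathrm i\sin\phi\,J(\phi)+\big(\tau\gamma-4s(1+\beta)\sin^2\phi\big)I=2\mathrm i\sin\phi\,J(\phi).$$

This matrix is singular, so (3.6) gives iterates that do not converge. □

## 4. Application to Multi-Block ADMM

Consider the problem

$$\min\ \frac12x^THx+\sum_{i=1}^p\theta_i(x_i)\qquad\text{subject to}\qquad Ex=\sum_{i=1}^pE_ix_i=b.\tag{4.1}$$

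Here $H\succeq0$, the $\theta_i$ are closed proper convex functions, and each $E_i\in R^{n\times m_i}$ has full column rank. We call (4.1) solvable if it has a KKT point.

With penalty $\sigma>0$, ADMM minimises the augmented Lagrangian over $x_1,\dots,x_p$ in turn, and then sets $y^{k+1}=y^k+\tau\sigma(Ex^{k+1}-b)$. This is (2.3) with $\omega=1$ and

$$A=H+\sigma E^TE,\quad B=E^T,\quad C=0,\quad Q=\sigma^{-1}I,$$

$$f_i(x_i)=\theta_i(x_i)-\sigma b^TE_ix_i,\qquad g(y)=b^Ty.$$

Condition (2.1) holds automatically. If $H$ is block diagonal, (1.3) does not involve $\sigma$ and reads

$$\sum_{i<j}\big[(E_iu_i)^T(E_jv_j)-(E_iv_i)^T(E_ju_j)\big]=0\qquad\text{for all }u,v\in\mathscr N\{E\}\cap\mathscr N\{H\}.\tag{4.2}$$

**Corollary 4.1.** *Fix $E$, $H$ and $\sigma$ as above.*

*(a) If (1.3) holds, ADMM converges to a KKT point of every solvable problem (4.1) when $0<\tau<\min\{1,1/r(A)\}$. If $r(A)\le1$, it also does so for $\tau=1$. The objective error and constraint residual of $\hat x^N$ are $O(1/N)$.*

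*(b) If (1.3) fails and all $m_i\ge4p$, then for every $\tau>0$ there are $\theta_i$, $b$ and a starting point such that (4.1) is solvable and the iterates are unbounded.*

*Proof.* Apply Theorems 3.1 and 3.2. The rates follow from the gap estimate and the identity $E\hat x^N-b=(y^N-y^0)/(\tau\sigma N)$. □

**Corollary 4.2.** *Let $H=0$, let (4.1) be solvable, and let $\sigma>0$ be arbitrary.*

*(a) If $E=E_0\otimes I$ with $E_0$ partitioned into $p$ blocks and $\dim\mathscr N\{E_0\}\le1$, then ADMM converges for all $\tau$ below a positive bound depending only on $E_0$.*

*(b) If at least $p-2$ of the $\theta_i$ are strongly convex, then ADMM converges for all $\tau$ below a positive bound depending only on $E$, $\sigma$ and their moduli.*

*(c) If each row of $E$ involves at most two blocks, then ADMM converges for $0<\tau\le1$ in any fixed order of the blocks.*

*Proof.* (a) Condition (1.3) is trivial on a space of dimension at most one, so $r(E_0^TE_0)<\infty$. The condition is preserved on tensoring with $I$, and the bound in Lemma 2.1 is unchanged by tensoring and by scaling.

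(b) Move the quadratic terms supplied by strong convexity into a block diagonal $H$, which leaves the iteration unchanged. Null vectors of $A$ are then supported on two blocks $i<j$ and satisfy $E_ju_j=-E_iu_i$. Hence (4.2) holds.

(c) The matrix $A$ is a sum of positive semidefinite matrices, each supported on two blocks. Each summand satisfies $|x^*Lx|\le\frac12x^*Dx$ for its own splitting, and hence so does $A$. Thus $r\le1$. □

Part (c) contains the edge constraints of Ref. [15]. In part (b), a restriction on the dual step takes the place of the restriction on the penalty in Refs. [7,14].

**Example 4.1.** Let $p\ge3$, $H=0$ and $4p\le m_i\le n$. For almost every $E$, a dual step that works for all solvable problems exists if and only if $m\le n+1$.

Indeed, if $m\le n+1$, then almost every $E$ has a null space of dimension at most one. If $m\ge n+2$, choose $E$ of full row rank with the same nonzero first column $a$ in $E_1$, $E_2$ and $E_3$. The null vectors with entries $(1,-1,0)$ and $(0,1,-1)$ in these three positions give the value $\|a\|^2$ in (4.2). On matrices of full row rank, (4.2) is the rational equation $\Pi K\Pi=0$ with $\Pi=I-E^T(EE^T)^{-1}E$. It fails at one matrix, so it fails almost everywhere.

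Finally, we classify the orthogonality conditions. Let $\mathscr G$ be a graph on $\{1,\dots,p\}$. We say that $E$ has *pattern* $\mathscr G$ if $E_i^TE_j=0$ whenever $i\ne j$ are not adjacent. Following Young [17], $\mathscr G$ is *consistently ordered* if there are integers $l_1,\dots,l_p$ with $l_j=l_i+1$ for every edge $\{i,j\}$ with $i<j$.

**Theorem 4.1.** *Let $H=0$. For a graph $\mathscr G$ on $\{1,\dots,p\}$, the following are equivalent:*

*(a) $\mathscr G$ is consistently ordered;*

*(b) ADMM with $\tau=1$ and any $\sigma>0$ converges on every solvable problem (4.1) with pattern $\mathscr G$;*

*(c) for some $\tau>0$ and $\sigma>0$, ADMM converges on every problem with $\theta_i=0$, $b=0$, scalar blocks and a nonsingular matrix $E$ of pattern $\mathscr G$.*

*Proof.* Assume (a). For complex $x$ and $|z|=1$, let $\tilde x_i=z^{l_i}x_i$. Then

$$0\le\tilde x^*A\tilde x=x^*Dx-2\,\mathrm{Re}(\bar z\,x^*Lx).$$

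Since $z$ is arbitrary, Lemma 2.1 gives $r\le1$, and (b) follows from Theorem 3.1. Clearly (b) implies (c).

Suppose that (a) fails. There is then a simple cycle $i_0,i_1,\dots,i_q=i_0$, with $q\ge3$, such that

$$\Sigma=\sum_{k=0}^{q-1}\mathrm{sgn}(i_{k+1}-i_k)\ne0,$$

since otherwise summing these signs along paths would define the integers $l_i$. Let $t=1/(2\cos(\pi/q))$. Define a symmetric $p\times p$ matrix $A_0=I-L_0-L_0^T$ with entry $-t$ on the first $q-1$ edges of the cycle, entry $+t$ on the last edge, and no other off-diagonal entries.

On the cycle, the eigenvalues of $A_0$ are $1-2t\cos((2j+1)\pi/q)\ge0$, so $A_0\succeq0$. The vector with $x_{i_k}=\exp(\mathrm i\pi k/q)$ for $0\le k<q$, and zeros elsewhere, satisfies

$$A_0x=0,\qquad\mathrm{Im}(x^*L_0x)=-t\Sigma\sin(\pi/q)\ne0.$$

Thus (1.3) fails for $A_0$.

Take $E=\sigma^{-1/2}(A_0+\delta^2I)^{1/2}$, which is nonsingular and has pattern $\mathscr G$. For this problem, $A=G=A_0+\delta^2I$ and $M=(1+\delta^2)I-L_0$. The compression of $I-L_0$ to $\mathscr N\{A_0\}$ is $\frac12I$ plus a nonzero skew-symmetric matrix. Lemma 2.4 therefore applies with $G_0=A_0$ and $A'=0$. For any given $\tau$ and small $\delta$, formula (3.6) with $U_\delta=I$ gives unbounded iterates, so (c) fails. □

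Every ordering of a forest is consistent, so Theorem 4.1 contains the three orthogonality conditions of Ref. [4]. It also covers chains of any length, and rectangular grids swept in lexicographic order. The same argument gives $r\le1$ for the five-point Laplacian in lexicographic order. The parameter range in Theorem 3.1 is then independent of the mesh size $h$, whereas the bound in Ref. [11, Theorem 3.3(a)] contains a factor $\beta_{\min}^2=O(h^4)$.

## 5. Conclusion

The quotient arising in the linear analysis of the NSOR method also governs its extension to convex problems. It is bounded exactly when $L$ is symmetric on the null space of $A$. For ADMM with blocks of full column rank and at least $4p$ columns, this symmetry decides whether one dual step can serve for all objectives. For orthogonality patterns, the criterion becomes consistent ordering, and the unit step suffices. We have not determined the exact largest step for a given matrix, or the smallest block sizes for which the criterion remains necessary.
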